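\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\htau}{\hat\tau}
\DeclareMathOperator{\Var}{Var}

\title{The Rationality Number of a Random Preference Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{rationality number} of a preference matrix is the least $k$ for which the matrix is consistent with an electorate whose preferences are partial orders of width at most $k$. It has been studied for matrices with entries in $\{0,\frac12,1\}$, where it is controlled by the unanimous pairs of candidates. We ask for its value on a typical matrix, which has no unanimous pair. We prove that a uniformly random preference matrix on $n$ candidates has rationality number $(1+o(1))\sqrt{n/(8\ln n)}$ with high probability. More generally, we determine the rationality number asymptotically whenever the entries above the diagonal are drawn independently from a fixed distribution that is symmetric about $\frac12$. No regularity assumption on the distribution is needed. The main tool is an extension of {\L}uczak's bound on the chromatic number of a sparse random graph, in which every pair of vertices has its own random budget for the probability of being monochromatic.
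\end{abstract}

\section{Introduction}

A model of choice is informative only if it rules some data out. A standard way to assess such a model is therefore to ask how well it explains data generated at random~\cite{Bro87,Sel91}. If it explains noise as easily as it explains the observations, then little has been learned about the agents.

\subsection{Typical Choice Data}

Totschnig, Vasishta and Vetta~\cite{TVV} introduced a graded measure of rationality for pairwise choice data. They allow voters to hold partial orders, and define the rationality number of the data to be the least width that these orders need. With $n$ candidates it lies between $1$ and $n$. Suppose that we observe the value $k$. Should we regard it as small?

To decide, we must know the value that noise would produce. The bounds in~\cite{TVV} do not supply it. They concern data in which each pair of candidates is either tied or decided unanimously, and they are expressed through colourings of the graph of unanimous pairs. For almost all data this graph has no edges. This leads to the following question.\\[0.1cm]
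\noindent{\sc The Typical Rationality Problem:} What is the rationality number of a random preference matrix on $n$ candidates?

\subsection{The Model}

A \emph{preference matrix} is a non-negative matrix $M=(p_{ij})_{i,j\in[n]}$ with $p_{ii}=0$ and $p_{ij}+p_{ji}=1$ for $i\ne j$. A \emph{voter} is a strict partial order $\succ$ on $[n]$, and its \emph{width} is the size of its largest antichain. A finite, non-empty multiset of voters is \emph{consistent} with $M$ if a uniformly random member satisfies
\begin{equation}\tag{$\ast$}\label{eq:star}
\Prob(i\succ j)\le p_{ij}\qquad\text{for all } i\neq j.
\end{equation}
(The definition in~\cite{TVV} also asks that $i$ be weakly preferred to $j$ with probability at least $p_{ij}$. That is \eqref{eq:star} for the pair $(j,i)$.) The \emph{rationality number} $\alpha(M)$ is the least $k$ such that some multiset of voters of width at most $k$ is consistent with $M$.

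Fix a probability distribution $\mu$ on $[0,1]$ that is \emph{symmetric}, meaning invariant under $x\mapsto1-x$. The \emph{random preference matrix} $M_n$ has independent entries $p_{ij}\sim\mu$ for $i<j$. Symmetry says that the labels of the candidates play no role. Throughout, $X$ is a sample from $\mu$, $p_*$ is the least point of the support of $\mu$, and $\pi_0=\mu(\{0\})$. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$.

\subsection{Examples}

\noindent{\tt Example I:} Suppose that every off-diagonal entry of $M$ is at least $\frac1{2k}$. Colour the candidates uniformly at random with $k$ colours. Make each colour class a chain, ordered by increasing or decreasing label according to a fair coin. The resulting voter has width at most $k$, and $\Prob(i\succ j)=\frac1{2k}$. Hence $\alpha(M)\le k$.

\medskip
\noindent{\tt Example II:} Let $\mu$ be uniform on $\{0,1\}$, so that $M_n$ is a random tournament. For tournaments, $\alpha$ equals the dichromatic number and a single voter suffices~\cite{TVV}. The value is of order $n/\ln n$.

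\medskip
\noindent{\tt Example III:} Let $\mu$ be uniform on $[0,1]$, so that $M_n$ is uniform among all preference matrices. Neither of the methods above is of use. The least off-diagonal entry has order $n^{-2}$, so Example~I gives nothing. No single comparison is forbidden, yet a single voter who makes any comparison violates \eqref{eq:star}. About $\frac{n^2}{2k}$ entries are below $\frac1{2k}$, and an electorate of width $k$ must make each of these comparisons less often than the random voter of Example~I, each by its own margin.

\subsection{Our Results}

For real $t\ge1$, let $\lambda_t$ be the least number with $\E\min(2tX,\lambda_t)=1$. Define
\[
f_t(x)=\min(2tx,\lambda_t),\qquad I(t)=\E\big[f_t(X)\ln f_t(X)\big],
\]
where $0\ln0=0$, and let
\[
k_n=\text{the least positive integer $k$ such that }\ n\,I(k)\le 2k\ln k .
\]
Informally, a voter with $k$ equal chains makes about $\frac{n^2}{2k}$ comparisons. By \eqref{eq:star}, the entries at these comparisons should have density at most $2kx$ with respect to $\mu$. The flattest such density is $f_k$, and imposing it costs $I(k)$ in entropy per comparison. The available entropy is $n\ln k$. Our main result is that this balance is asymptotically exact.

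\begin{theorem}\label{thm:main}
For every fixed symmetric distribution $\mu$ on $[0,1]$, we have $\alpha(M_n)/k_n\to1$ in probability.
\end{theorem}

\begin{corollary}\label{cor:values}
Let $\mu$ be fixed and symmetric. The following hold whp.
\begin{enumerate}
\item[(a)] If $\mu$ is uniform on $[0,1]$, then $\displaystyle \alpha(M_n)=(1+o(1))\sqrt{\frac{n}{8\ln n}}$.
\item[(b)] If $\mu([0,x])\sim cx^b$ as $x\downarrow0$, where $b,c>0$, then $\displaystyle\alpha(M_n)=\frac{1+o(1)}2\Big(\frac{cn}{(1+b)\ln n}\Big)^{\frac1{1+b}}$.
\item[(c)] If $\pi_0>0$, then $\displaystyle\alpha(M_n)=(1+o(1))\frac{n}{2\ln n}\ln\frac1{1-\pi_0}$.
\item[(d)] If $p_*>0$, then $\alpha(M_n)=\lceil 1/(2p_*)\rceil$.
\end{enumerate}
\end{corollary}

Part (a) is a statement about volume. As $k$ crosses $\sqrt{n/(8\ln n)}$, the proportion of preference matrices that width $k$ can explain jumps from $o(1)$ to $1-o(1)$.

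Parts (c) and (d) follow from classical tools. The substance of Theorem~\ref{thm:main} is the upper bound when $p_*=\pi_0=0$. There it is not enough to find voters with the right overall statistics, since \eqref{eq:star} must hold at every pair. We obtain them from our second main result. A \emph{random colouring} is a probability distribution on the colourings of $[n]$. Put
\[
\psi(y)=y\ln y-y+1 .
\]

\begin{theorem}\label{thm:budget}
Fix $0<\eps<1$, and let $K=K(n)$ be integers with $K\to\infty$ and $K=o(n/\ln n)$. Give the pairs $e\subseteq[n]$ independent weights $w_e$, distributed as a random variable $W=W(n)$ that takes values in $[0,1-\eps]\cup\{1\}$ and satisfies
\[
n\,\E\psi(W)\le2(1-\eps)K\ln K .
\]
Then whp the weights admit a random colouring with at most $(1+o(1))K$ colours such that
\[
\Prob(e\text{ is monochromatic})\le(1+o(1))\frac{w_e}{K}\qquad\text{for every pair }e .
\]
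The $o(1)$ terms do not depend on $e$ or on the weights.
\end{theorem}

For an illustration, take $W\in\{0,1\}$. Fix $\eps'>0$, let $d\to\infty$ with $d=o(n)$, and put $K_0=d/(2\ln d)$. Theorem~\ref{thm:budget}, with $K=\lceil(1+\eps'/2)K_0\rceil$, shows that whp $G(n,d/n)$ has a random \emph{proper} colouring with at most $(1+\eps')K_0$ colours in which every pair of vertices is monochromatic with probability at most $1/K_0$.

Section~\ref{sec:prelim} translates between voters and colourings. We prove Theorem~\ref{thm:budget} in Section~\ref{sec:budget}, and Theorem~\ref{thm:main} and its corollary in Section~\ref{sec:random}.

\subsection{Literature Review}

Matrices of rationality number $1$ are the subject of the classical binary choice problem; see Fishburn's survey~\cite{Fis92}. The rationality number is due to Totschnig, Vasishta and Vetta~\cite{TVV}. They bound it by a chromatic number for half-integral matrices, identify it with the dichromatic number for integral matrices, and use random orientations for their lower bounds. We know of no earlier estimate for matrices with continuously distributed entries. For consumer demand, the proportion of all data that is rationalizable has recently been studied by Crawford and Tian~\cite{CT26}.

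The chromatic number of $G(n,d/n)$ was determined asymptotically by Bollob\'as~\cite{Bol88} for constant edge probability. {\L}uczak~\cite{Luc91} proved that it is $(1+o(1))\frac{d}{2\ln d}$ when $d\to\infty$ and $d=o(n)$. Spencer and Subramanian~\cite{SS08} found the size of the largest acyclic set in a random digraph. Closest to our formula is the work of Kang and McDiarmid~\cite{KM10} on improper colourings, where a large deviation rate also determines the number of colours. All of these results concern a single colouring or a single set. Distributions on $2$-colourings that rarely leave any given edge monochromatic were studied for random graphs by \v{S}\'amal~\cite{Sam}.

Our proof uses the planting method of Achlioptas and Coja-Oghlan~\cite{AC08}. The idea of planting an object, resampling it from the posterior and showing that the two copies barely overlap is taken from the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik~\cite{MNSZ}. The overlap estimate is a truncated second moment calculation, related to those of Achlioptas and Naor~\cite{AN05} and Banks, Moore, Neeman and Netrapalli~\cite{BMNN}. We also use the Fortuin--Kasteleyn expansion~\cite{FK72}, the variance drop argument of Hoeffding~\cite{Hoe48} (see also~\cite{MB07}), and a closure argument of {\L}uczak~\cite{Luc91b}. What we add is a way to combine these tools so as to control the probability of every individual pair, at the optimal number of colours.

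\section{Preliminaries}\label{sec:prelim}

By Dilworth's theorem, a voter of width at most $k$ can be partitioned into at most $k$ chains. Deleting the comparisons between different chains preserves \eqref{eq:star}. So, as observed in~\cite{TVV}, if $\alpha(M)\le k$ then \eqref{eq:star} holds for a random voter consisting of at most $k$ disjoint chains. In the other direction, two fixed orders of the candidates will be enough.

\begin{lemma}\label{lem:voters}
Let $c<1$. Suppose that there are two random $k$-colourings of $[n]$ such that each pair $i<j$ is monochromatic with probability at most $2c\,p_{ij}$ in the first and at most $2c\,p_{ji}$ in the second. Then $\alpha(M)\le k$.
\end{lemma}
\begin{proof}
With probability $\frac12$, sample the first colouring and make each class a chain with smaller labels preferred. Otherwise sample the second and prefer larger labels. This voter has width at most $k$ and satisfies $\Prob(i\succ j)\le c\,p_{ij}$ for all $i\ne j$. Its distribution has finite support and $c<1$, so we may perturb the positive probabilities to rational numbers while keeping \eqref{eq:star}. Clearing denominators gives a finite electorate.
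\end{proof}

Next we record the basic properties of $k_n$.

\begin{lemma}\label{lem:kn}
We have $1\le\lambda_t\le2$ and $I(t)=\E\psi(f_t(X))\in[0,\ln2]$. Moreover:
\begin{enumerate}
\item[(i)] $I(t)=0$ if and only if $2tp_*\ge1$. Hence $k_n=\lceil1/(2p_*)\rceil$ for large $n$ if $p_*>0$, and $k_n\to\infty$ if $p_*=0$.
\item[(ii)] If $\pi_0>0$ then $k_n\sim\frac{n}{2\ln n}\ln\frac1{1-\pi_0}$. If $\pi_0=0$ then $k_n=o(n/\ln n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\lambda\mapsto\E\min(2tX,\lambda)$ is continuous and at most $\lambda$. At $\lambda=2$ it is at least $\E[2X]=1$. This gives the bounds on $\lambda_t$, and those on $I(t)$ follow from $\E f_t(X)=1$ and $\psi\ge0$. In particular $k_n$ exists. Since $\psi$ vanishes only at $1$, we have $I(t)=0$ exactly when $f_t(X)=1$ almost surely, that is, when $2tp_*\ge1$. This proves (i).

As $t\to\infty$ we have $\E\min(2tX,\lambda)\uparrow\lambda(1-\pi_0)$. So $\lambda_t\to\frac1{1-\pi_0}$ and, by bounded convergence, $I(t)\to\ln\frac1{1-\pi_0}$. If $k_n$ is bounded, (ii) is trivial. Otherwise it follows from the defining inequalities
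\begin{equation}\label{eq:kn}
nI(k_n)\le2k_n\ln k_n,\qquad nI(k_n-1)>2(k_n-1)\ln(k_n-1).\qedhere
\end{equation}
\end{proof}

\section{Colourings with Pairwise Budgets}\label{sec:budget}

This section proves Theorem~\ref{thm:budget}. We split the vertices into random groups. In each group we edit a few weights so as to plant a colouring, and then sample a new colouring from the posterior distribution. The new colouring has almost forgotten the planted one, and so it rarely uses an edited pair. Averaging over the groups makes nearly every pair meet its budget. A final repair deals with the exceptions.

\subsection{Parameters}

Implicit constants may depend on $\eps$, and $n$ is assumed to be large. Let $\nu$ be the law of $W$, and set
\[
\rho=\Prob(W<1),\qquad \omega=\E W,\qquad f(x)=x/\omega,\qquad D=\E[f(W)\ln f(W)].
\]
Since $\psi$ decreases on $[0,1]$, we have $\rho\le\E\psi(W)/\psi(1-\eps)=o(1)$. Thus $\omega=1-o(1)$ and $f\le2$. Also $\E\psi(W)=\omega D+\psi(\omega)\ge\omega D$.

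The number of groups is $g=\lceil\exp\sqrt{\ln K}\,\rceil$. By adding fewer than $g$ dummy vertices and increasing $K$ by less than $g$, we may assume that $n=gm$ and $K=g\kappa$ for integers $m$ and $\kappa$. This changes $n$ and $K$ by factors $1+o(1)$. Write
\[
s=\frac m\kappa=\frac nK,\qquad \ell=\ln\kappa\sim\ln K .
\]
Both $g$ and $\kappa$ grow faster than every fixed power of $\ell$. After replacing $\eps$ by $\eps/2$, we have
\begin{equation}\label{eq:par}
sD\le2(1-\eps)\ell,\qquad \rho=O(\ell/s),\qquad s/\ln n\to\infty .
\end{equation}
Finally, put $\gamma=\frac{\kappa}{\kappa-1}(f-1)$ and $\xi=\E\gamma(W)^2$. Then $\E\gamma(W)=0$ and $\E|\gamma(W)|=O(\rho)$. Since $\psi(y)\ge(y-1)^2/4$ on $[0,2]$, we also have $\xi\le9\ell/s$.

\subsection{The Planted Model}

Fix a set of $m$ vertices. For a $\kappa$-colouring $\sigma$ of this set and a pair $e$, write
\[
\hs_e=\one[e\text{ is monochromatic in }\sigma]-\tfrac1\kappa .
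\]
In the \emph{planted model}, $\sigma$ is uniformly random. Given $\sigma$, the pairs receive independent weights $x_e$, where $x_e$ has density $1+\hs_e\gamma$ with respect to $\nu$. This density is $f$ on monochromatic pairs and $h=1-\frac{f-1}{\kappa-1}$ on the others. Let $q_e$ be the conditional probability that $e$ is monochromatic in $\sigma$, given $x$.

\begin{lemma}\label{lem:planted}
In the planted model, $\sum_e\E(q_e-1/\kappa)^2=O(s\ell)$.
\end{lemma}
\begin{proof}
For a colouring $\tau$ put $\Lambda_\tau=\prod_e(1+\htau_e\gamma(x_e))$, and let $Z=\kappa^{-m}\sum_\tau\Lambda_\tau$. Then $Z$ is the density of $x$ with respect to the product of copies of $\nu$, so $\E[1/Z]\le1$. The posterior distribution of $\sigma$ gives mass $\kappa^{-m}\Lambda_\tau/Z$ to $\tau$. If $\tau$ is drawn from it, independently of $\sigma$ given $x$, then the sum in the lemma equals $\E\sum_e\hs_e\htau_e$.

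Call a pair \emph{inner} if it is monochromatic in $\sigma$, and \emph{outer} otherwise. Let $B=\sum_{e\text{ inner}}\htau_e$. Every colouring has at least $\frac{m^2}{2\kappa}-\frac m2$ monochromatic pairs, so $\sum_e\htau_e\ge-m/2$. Therefore
\begin{equation}\label{eq:outer}
\sum_{e\text{ outer}}\hs_e\htau_e=-\frac1\kappa\Big(\sum_e\htau_e-B\Big)\le\frac s2+\frac B\kappa .
\end{equation}
It follows that $\sum_e\hs_e\htau_e\le B+s/2$, and it suffices to prove $\E B\le O(s\ell)$.

\medskip
\noindent\emph{Step 1: a likely event.} Choose a constant $u\in(0,1)$ with $(1+u)^22^u(1-\eps)\le1-3\eps/4$. Call a vertex set \emph{large} if it has more than $s/20$ elements, and \emph{small} otherwise. Let $\mathcal G$ be the event that every class $A$ of $\sigma$ satisfies $|A|\le(1+u)s$ and
\begin{equation}\label{eq:good}
\prod_{e\subseteq C}f(x_e)\le\kappa^{(1-\eps/2)|C|}\qquad\text{for every large }C\subseteq A .
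\end{equation}
On $[0,2]$ we have $y^{1+u}-1-(1+u)(y-1)\le u(1+u)2^u\psi(y)$. Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy the same inequality. So, given $\sigma$, an inner pair has
\[
\E f(x_e)^u=\E f(W)^{1+u}\le\exp\big(u(1+u)2^uD\big).
\]
If $C\subseteq A$ and $|A|\le(1+u)s$, then \eqref{eq:par} gives $\E\prod_{e\subseteq C}f(x_e)^u\le\kappa^{u(1-3\eps/4)|C|}$. By Markov's inequality, a given large $C$ violates \eqref{eq:good} with probability at most $\kappa^{-u\eps s/80}$. Together with the Chernoff bound for $|A|$, this yields
\[
\Prob(\mathcal G^c)\le\kappa\big(\ee^{-u^2s/3}+4^s\kappa^{-u\eps s/80}\big)\le m^{-2}.
\]

\medskip
\noindent\emph{Step 2: an exponential moment.} Let $\theta=\eps\ell/(8s)$, $\beta=\theta+\xi$ and $z=\ee^\beta-1$. Then $\beta\le10\ell/s=o(1)$ and $z\le\beta+\beta^2$. We claim that, for every fixed $\sigma$,
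\begin{equation}\label{eq:moment}
\kappa^{-m}\sum_\tau\E\big[\one_{\mathcal G}\,\Lambda_\tau\,\ee^{\theta B}\mid\sigma\big]\le\ee^{O(\ell^2)} .
\end{equation}
Here the expectation is over $x$, and we regard the average as one over a uniform $\tau$.

For any pair, the factor $1+\htau_e\gamma(x_e)$ has mean $1+\xi\hs_e\htau_e\le\exp(\xi\hs_e\htau_e)$. The outer weights are independent of $\mathcal G$, so by \eqref{eq:outer} they contribute at most $\exp(\xi s/2+\xi B/\kappa)$. We set aside $\exp(\xi s/2)=\ee^{O(\ell)}$. What remains is a product over the $\kappa$ classes of $\sigma$, in which each inner pair carries the factor
\[
(1+\htau_e\gamma(x_e))\exp\big((\theta+\xi/\kappa)\htau_e\big).
\]
We show that each class $A$ contributes at most $\exp(O(\ell^2/\kappa))$. We may assume $a:=|A|\le2s$. Put $N=\binom a2$, and call the classes of $\tau$ restricted to $A$ \emph{cells}.

A pair inside a large cell $C$ has factor at most $\ee^{-\beta/\kappa}f(x_e)\ee^{2\theta}$, because $(\xi+\beta)/\kappa\le\theta$. On $\mathcal G$, the product of $f(x_e)\ee^{2\theta}$ over the pairs of $C$ is at most $\kappa^{(1-\eps/2)|C|}\ee^{2s\theta|C|}=\kappa^{(1-\eps/4)|C|}$. Having used this pointwise bound, we drop the indicator of $\mathcal G$ and integrate the other weights. The factor of any other pair has mean at most $\exp(\beta\htau_e)$. This is $\ee^{-\beta/\kappa}(1+z)$ inside a small cell and $\ee^{-\beta/\kappa}$ between cells. So $A$ contributes at most
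\begin{equation}\label{eq:cells}
\ee^{-\beta N/\kappa}\ \E_\tau\Big[\prod_{C\text{ large cell}}\kappa^{(1-\eps/4)|C|}\prod_{C\text{ small cell}}(1+z)^{\binom{|C|}2}\Big].
\end{equation}

Expand $(1+z)^{\binom{|C|}2}$ as a sum over the graphs on $C$, with weight $z$ per edge. Each resulting term is indexed by a family of disjoint large sets and a graph on the rest of $A$ whose components are small. The term can occur only if $\tau$ is constant on each of these sets and components. For a set of size $j$ this has probability $\kappa^{1-j}$, independently over disjoint sets. We now separate the tree components, the components containing a cycle and the large sets, and ignore the requirement of disjointness. The expectation in \eqref{eq:cells} is then at most
\[
(1+z/\kappa)^N\exp(\Sigma_1+\Sigma_2),\qquad
\Sigma_1=\sum_Hz^{|E(H)|}\kappa^{1-|V(H)|},\qquad
\Sigma_2=\sum_{C\subseteq A\text{ large}}\kappa^{1-\eps|C|/4},
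\]
where $H$ ranges over the connected graphs on small subsets of $A$ that contain a cycle.

Clearly $\Sigma_2\le4^s\kappa^{1-\eps s/80}\le1/\kappa$. A graph $H$ on $j$ given vertices, where $3\le j\le s/20$, consists of one of $j^{j-2}$ spanning trees and a non-empty set of further edges. These sets have total weight at most $\ee^{\beta j^2/2}-1\le\beta j^2\kappa^{j/4}$, as $\beta j/2\le\ell/4$. Since $\binom ajj^j\le(\ee a)^j$ and $az=O(\ell)$,
\[
\Sigma_1\le\sum_{j\ge3}(\ee a)^j\Big(\frac z\kappa\Big)^{j-1}\beta\kappa^{j/4}
=\ee a\beta\kappa^{1/4}\sum_{j\ge3}\big(\ee az\kappa^{-3/4}\big)^{j-1}
=O(\ell^3\kappa^{-5/4})\le\frac1\kappa .
\]
Hence \eqref{eq:cells} is at most $\exp((z-\beta)N/\kappa+2/\kappa)=\exp(O(\ell^2/\kappa))$. This proves \eqref{eq:moment}.

\medskip
\noindent\emph{Step 3: the overlap.} Let $\tau$ again be drawn from the posterior. Averaging \eqref{eq:moment} over $\sigma$ gives $\E[\one_{\mathcal G}Z\ee^{\theta B}]\le\ee^{O(\ell^2)}$. By the Cauchy--Schwarz inequality,
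\[
\E\big[\one_{\mathcal G}\ee^{\theta B/2}\big]\le\big(\E[\one_{\mathcal G}Z\ee^{\theta B}]\;\E[1/Z]\big)^{1/2}\le\ee^{O(\ell^2)} .
\]
Jensen's inequality now gives $\E[B\mid\mathcal G]\le O(\ell^2/\theta)=O(s\ell)$. Since $|B|\le m^2$ and $\Prob(\mathcal G^c)\le m^{-2}$, the lemma follows.
\end{proof}

Let $q_e^\circ$ be the conditional probability that $e$ is monochromatic in $\sigma$, given all the weights other than $x_e$. It is a conditional expectation of $q_e$, and all pairs play the same role. So Lemma~\ref{lem:planted} implies
\begin{equation}\label{eq:cavity}
\E[\kappa q_e^\circ]=1,\qquad \Var(\kappa q_e^\circ)=O(\ell/s)=o(1).
\end{equation}

\subsection{Almost Meeting the Budgets}

We return to the original weights $w$. Write $y_+=\max(y,0)$.

\begin{lemma}\label{lem:almost}
There is a deterministic $\zeta=o(1)$ such that whp the weights admit a random $K$-colouring whose probabilities $P_e=\Prob(e\text{ is monochromatic})$ satisfy
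\[
\Delta:=\sum_e\Big(P_e-(1+\zeta)\frac{w_e}K\Big)_+\le\frac n{\ell^{22}} .
\]
\end{lemma}
\begin{proof}
Split $[n]$ uniformly at random into $g$ groups of size $m$, and give the groups disjoint palettes of $\kappa$ colours. In each group, do the following.
\begin{enumerate}
\item Choose a uniform colouring $\sigma$, independently of $w$.
\item Independently for each pair $e$, obtain $x_e$ from $w_e$ by a maximal coupling of $\nu$ with the law of density $1+\hs_e\gamma$.
\item Output a colouring $\tau$ drawn from the posterior of the planted model given $x$.
\end{enumerate}
For fixed $w$ this defines a random $K$-colouring. When we also average over $w$, the pair $(\sigma,x)$ in each group follows the planted model.

Consider a pair $e$ inside a group. Given everything before the third step, it is monochromatic in $\tau$ with probability $q_e$. By Bayes' rule,
\[
q_e=\frac{q_e^\circ f(x_e)}{q_e^\circ f(x_e)+(1-q_e^\circ)h(x_e)} .
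\]
If $q_e^\circ\le1/\ell$, then $q_e\le(1+\eta)x_eq_e^\circ$, where $1+\eta=\big[\omega(1-\frac1\ell)(1-\frac1{\kappa-1})\big]^{-1}=1+o(1)$. Otherwise $q_e\le1\le4\ell^2(q_e^\circ-1/\kappa)^2$. In both cases,
\begin{equation}\label{eq:bayes}
q_e\le(1+\eta)w_eq_e^\circ+r_e,\qquad r_e:=2q_e^\circ\one[x_e\ne w_e]+4\ell^2(q_e^\circ-1/\kappa)^2 .
\end{equation}
Given $\sigma$ and the edited weights of all other pairs, the probability that $x_e\ne w_e$ is $\frac12|\hs_e|\,\E|\gamma(W)|=O(\rho)|\hs_e|$. Also, by \eqref{eq:cavity},
\[
\E\big[q_e^\circ|\hs_e|\big]\le\E\big[q_e^\circ(q_e^\circ+1/\kappa)\big]=O(\kappa^{-2}).
\]
With \eqref{eq:par} and \eqref{eq:cavity}, this gives $\E r_e=O(\ell^3/(s\kappa^2))$.

Now fix any pair $e\subseteq[n]$. It lies inside a group with probability $\frac{m-1}{n-1}\le\frac1g$. Let $Y_e$ and $R_e$ be the expectations of $\kappa q_e^\circ$ and $r_e$, conditional on this event and on $w$. By \eqref{eq:bayes},
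\begin{equation}\label{eq:Pe}
P_e\le(1+\eta)\frac{w_eY_e}K+\frac{R_e}g .
\end{equation}
We have $\E Y_e=1$, and we claim that
\begin{equation}\label{eq:drop}
\Var Y_e=O\Big(\frac{\ell}{sg}\Big).
\end{equation}

Write $Y_e=\E_UY^U$, where $U$ is a uniform $m$-set containing $e$, and $Y^U$ is the expectation of $\kappa q_e^\circ$ given $w$ and given that $U$ is a group. Then $Y^U$ has mean $1$ and variance $O(\ell/s)$. It depends only on the weights of the pairs in $U$ \emph{other than} $e$. Take the orthogonal (Hoeffding) decomposition $Y^U-1=\sum_{F\ne\emptyset}Y^U_F$ with respect to the independent weights, indexed by sets $F$ of pairs. The term $Y_F^U$ vanishes unless every pair of $F$ lies in $U$ and differs from $e$. This requires $U$ to contain a prescribed vertex outside $e$, which has probability $\frac{m-2}{n-2}\le\frac1g$. So the Cauchy--Schwarz inequality gives $(\E_UY_F^U)^2\le\frac1g\E_U(Y_F^U)^2$. Taking expectations over $w$ and summing over $F$ proves \eqref{eq:drop}.

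Set $1+\zeta=(1+\eta)(1+1/\ell)$. From \eqref{eq:Pe} and the inequality $(y-1/\ell)_+\le\ell y^2$ we obtain
\[
\E\Delta\le\sum_e\Big(\frac{2\ell\Var Y_e}K+\frac{\E R_e}g\Big)
=O\Big(\frac{n\ell^2}g+\frac{n\ell^3}\kappa\Big)=o\Big(\frac n{\ell^{22}}\Big).
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Repairing the Colouring}

Let $\Gamma$ be the graph of pairs with $w_e<1$. It is distributed as $G(n,\rho)$, where $\rho=O(K\ell/n)$. Its small subgraphs are sparse.

\begin{lemma}\label{lem:sparse}
Fix $c\ge1$ and put $d=K/\ell^c$. Whp every non-empty set $S$ of at most $n/\ell^{2c+3}$ vertices spans fewer than $d|S|$ edges of $\Gamma$.
\end{lemma}
\begin{proof}
A given set of size $j$ spans at least $dj$ edges with probability at most $(\ee\rho j/(2d))^{dj}$. For $j\le n/\ell^{2c+3}$ we have $\ee\rho j/(2d)=O(\ell^{c+1}j/n)\le\sqrt{j/n}$. The union bound is therefore at most $\sum_{1\le j\le n/2}\big(\ee(j/n)^{d/2-1}\big)^j$. This tends to $0$ because $d\to\infty$.
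\end{proof}

A set $S$ covered by Lemma~\ref{lem:sparse} can be ordered so that each vertex has fewer than $2d$ earlier neighbours in $\Gamma$. To colour $S$ \emph{greedily} with $Q>2d$ colours, we follow this order and give each vertex a uniformly random colour among those not used by its earlier neighbours. No edge of $\Gamma$ is monochromatic, and any other pair is monochromatic with probability at most $1/(Q-2d)$. By symmetry, the colour of each vertex is uniform.

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Fix weights that satisfy Lemma~\ref{lem:almost}, and Lemma~\ref{lem:sparse} for $c=1$ and $c=6$. Put $c_e=(1+\zeta)w_e/K$. We sample the colouring of Lemma~\ref{lem:almost} and modify it in three stages. A pair with an uncoloured end does not count as monochromatic.

\medskip
\noindent\emph{Stage 1.} Mark each monochromatic pair $e$ with probability $(P_e-c_e)_+/P_e$, and uncolour both ends of every marked pair. Now each pair $e$ is monochromatic with probability at most $c_e$. The expected number of uncoloured vertices is at most $2\Delta$.

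Let $S_0$ be the set of vertices whose probability of being uncoloured exceeds $\ell^{-6}$. This set is determined by the weights, and $|S_0|\le2n/\ell^{16}$. Starting from $S_0$, repeatedly add a vertex that has at least $2K/\ell^6$ neighbours in the current set, for as long as one exists. If $S_0$ is empty, nothing is added. Otherwise fewer than $|S_0|$ vertices are added, or else a set of size $2|S_0|\le n/\ell^{15}$ would violate Lemma~\ref{lem:sparse} with $c=6$. Let $S$ be the final set. Then $|S|\le n/\ell^{15}$, and each vertex outside $S$ has fewer than $2K/\ell^6$ neighbours in $S$.

\medskip
\noindent\emph{Stage 2.} Recolour all of $S$ greedily with the same $K$ colours, independently of everything so far. Then uncolour each vertex outside $S$ that has the same colour as one of its neighbours in $S$. An edge of $\Gamma$ that meets $S$ is now never monochromatic. Any other pair that meets $S$ has weight $1$, and is monochromatic with probability at most $1/(K-2K/\ell^6)$. For pairs disjoint from $S$ the bound $c_e$ still holds. Every vertex is uncoloured with probability at most $\ell^{-6}+2\ell^{-6}=3\ell^{-6}$.

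\medskip
\noindent\emph{Stage 3.} Let $T$ be the set of uncoloured vertices. With probability at least $1-3/\ell$ we have $|T|\le n/\ell^5$. In that case, colour $T$ greedily with $\lceil4K/\ell\rceil$ new colours, using Lemma~\ref{lem:sparse} with $c=1$. No edge of $\Gamma$ becomes monochromatic. Any other pair does so with probability at most $3\ell^{-6}\cdot\ell/(2K)=o(1/K)$.

\medskip
Finally, condition on the event $|T|\le n/\ell^5$. This multiplies each probability by at most $1+o(1)$. We have coloured every vertex, used $(1+o(1))K$ colours, and made each pair $e$ monochromatic with probability at most $(1+o(1))w_e/K$.
\end{proof}

\section{Random Preference Matrices}\label{sec:random}

\subsection{An Upper Bound on the Rationality Number}

\begin{lemma}\label{lem:upper}
For every fixed $\delta>0$, whp $\alpha(M_n)\le(1+\delta)k_n$.
\end{lemma}
\begin{proof}
If $p_*>0$, this follows from Example~I and Lemma~\ref{lem:kn}(i). So assume $p_*=0$. Each of the families $(p_{ij})_{i<j}$ and $(p_{ji})_{i<j}$ consists of independent samples from $\mu$. By Lemma~\ref{lem:voters}, it suffices to show the following for one such family $(X_e)$ and some constant $c<1$: whp there is a random colouring, with at most $(1+\delta)k_n$ colours, in which each pair $e$ is monochromatic with probability at most $2cX_e$.

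First suppose that $\pi_0=0$. Write $k=k_n$, fix a small $\eps>0$, and set
\[
w_e=\begin{cases}2kX_e&\text{if }2kX_e\le1-\eps,\\ 1&\text{otherwise,}\end{cases}
\qquad\qquad K=\Big\lceil\frac k{1-2\eps}\Big\rceil .
\]
Whenever $w_e<1$ we have $w_e=f_k(X_e)$. Hence
\[
n\,\E\psi(w_e)\le nI(k)\le2k\ln k\le2(1-\eps)K\ln K .
\]
By Lemma~\ref{lem:kn}, $K\to\infty$ and $K=o(n/\ln n)$, so Theorem~\ref{thm:budget} applies. Since $w_e\le2kX_e/(1-\eps)$, each pair is monochromatic with probability at most
\[
(1+o(1))\,\frac{1-2\eps}{1-\eps}\cdot2X_e\le2(1-\eps)X_e .
\]
The number of colours is $(1+o(1))K$, which is at most $(1+\delta)k_n$ if $\eps$ is small enough.

Now suppose that $\pi_0>0$. We use the theorem of Bollob\'as~\cite{Bol88} that, for fixed $0<r<1$, whp the chromatic number of $G(n,r)$ is $(1+o(1))\frac{n}{2\ln n}\ln\frac1{1-r}$. Fix a large integer $g$. The pairs with $X_e<1/g$ form a copy of $G(n,r)$, where $r=\mu([0,1/g))$ tends to $\pi_0$ as $g\to\infty$. Call a partition of $[n]$ into $g$ parts, of sizes differing by at most one, \emph{good} if the chromatic numbers of its parts in this graph sum to at most $(1+\delta)k_n$. By Lemma~\ref{lem:kn}(ii), if $g$ is large enough then any given partition is good whp. So, by Markov's inequality, whp at least two thirds of the partitions are good.

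Choose a good partition uniformly, and colour its parts properly and optimally with disjoint palettes. A pair with $X_e<1/g$ is never monochromatic. Any other pair lies inside a part with probability at most $\frac3{2g}\le\frac32X_e$. Thus we may take $c=\frac34$.
\end{proof}

\subsection{A Lower Bound on the Rationality Number}

For the lower bound we give each comparison a price. The matrix then supplies a budget that the average voter must respect, and we show that no voter can do so.

\begin{lemma}\label{lem:lower}
Fix $0<\eps\le1$ and let $L=\lceil5/\eps\rceil$. If the integer $k\ge1$ and the real number $t$ satisfy $(1+\eps)k\le t=o(n)$, then
\[
\Prob\big(\alpha(M_n)\le k\big)\le o(1)+(\ee Lk)^n\exp\Big(-\Big(1+\frac\eps2\Big)\frac{n^2I(t)}{2t}\Big).
\]
\end{lemma}
\begin{proof}
Let $y(x)=\ln(\lambda_t/f_t(x))\in[0,\infty]$, and interpret $x\,y(x)$ as $0$ at $x=0$. Wherever $y(x)>0$ we have $f_t(x)=2tx$. Therefore $0\le x\,y(x)\le1$, and
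\[
\E\,\ee^{-y(X)}=\frac1{\lambda_t},\qquad \E[X\,y(X)]=\frac{\ln\lambda_t-I(t)}{2t}.
\]
Let $S=\sum_{i\ne j}p_{ij}\,y(p_{ij})$. This is a sum of independent terms in $[0,2]$, one for each unordered pair, so $\Var S\le2\E S$. By Chebyshev's inequality, $S\le(1+\eps/2)\E S+n$ with probability at least $1-1/(\eps n)$. In that case
\[
S\le T:=\Big(1+\frac\eps2\Big)\frac{n^2}{2t}\big(\ln\lambda_t-I(t)\big)+n .
\]
Suppose that also $\alpha(M_n)\le k$. Take a random voter that consists of at most $k$ disjoint chains and satisfies \eqref{eq:star}. The expectation of $\sum_{i\succ j}y(p_{ij})$ is at most $S$, so for some such voter the sum is at most $T$.

Counting these voters directly would be too wasteful, so we discard most of the information about their orders. Cut each chain into $L$ consecutive blocks whose sizes differ by at most one. Label each candidate by its chain and its block. The labelling $[n]\to[k]\times[L]$ determines the comparisons between different blocks of the same chain. A chain of length $j$ has at least $\frac j2(j-j/L-1)$ of these. By convexity, their total number $N$ satisfies
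\[
N\ge\frac{n^2}{2k}\Big(1-\frac1L-\frac kn\Big)\ge\Big(1+\frac\eps2\Big)\frac{n^2}{2t}
\]
for large $n$. Since $y\ge0$, the prices of these $N$ comparisons sum to at most $T$.

For a fixed labelling, the corresponding $N$ entries are independent and have law $\mu$, by symmetry. So the probability that their prices sum to at most $T$ is at most
\[
\ee^T\lambda_t^{-N}\le\ee^n\exp\Big(-\Big(1+\frac\eps2\Big)\frac{n^2I(t)}{2t}\Big).
\]
A union bound over the at most $(kL)^n$ labellings finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, first let $p_*=0$. Apply Lemma~\ref{lem:lower} with $t=k_n-1$ and $k=\lfloor t/(1+\eps)\rfloor$. By \eqref{eq:kn} we have $n^2I(t)/(2t)>n\ln t$, so
\[
\Prob\big(\alpha(M_n)\le k\big)\le o(1)+\big(\ee L\,t^{-\eps/2}\big)^n=o(1).
\]
As $\eps$ is arbitrary and $k_n\to\infty$, the result follows.

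If $p_*>0$, put $k=\lceil1/(2p_*)\rceil-1$. There is nothing to prove when $k=0$. Otherwise choose $\eps$ so that $t=(1+\eps)k<1/(2p_*)$. Then $I(t)$ is a positive constant, and Lemma~\ref{lem:lower} gives $\alpha(M_n)\ge k+1=k_n$ whp.
\end{proof}

\subsection{Evaluating the Formula}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
Parts (c) and (d) follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:kn}, and (a) is the case $b=c=1$ of (b). For (b), note that $\psi(y)=\int_y^1\ln(1/u)\,du$ when $y\le1$. Hence, as $t\to\infty$,
\[
\E\psi(\min(2tX,1))=\int_0^1\Prob(2tX\le u)\ln\frac1u\,du\ \sim\ \frac{c\,(2t)^{-b}}{(1+b)^2}.
\]
The left side differs from $I(t)$ by at most $\psi(\lambda_t)\le(\lambda_t-1)^2$. Since $\lambda_t\le2$, we have $1\ge\lambda_t\Prob(X\ge1/t)$, so $\lambda_t-1=O(t^{-b})$ and this difference is negligible. Now \eqref{eq:kn} gives
\[
(2k_n)^{1+b}\ln k_n\sim\frac{cn}{(1+b)^2}.
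\]
Thus $\ln k_n\sim\frac{\ln n}{1+b}$, and so $(2k_n)^{1+b}\sim\frac{cn}{(1+b)\ln n}$.
\end{proof}

The voters in our upper bound come from a posterior distribution, which we do not know how to sample efficiently. It remains open whether, for uniformly random matrices, an electorate of asymptotically optimal width can be found in polynomial time, and how few voters it can have.

\end{document}
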